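\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}
\newcommand{\dnot}{\mathit{not}~}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\Int}{\mathcal{I}}

\title{A Short Proof of the Characterization of\\ P-Strong Equivalence for \lpmln{} Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\lpmln{} attaches real or infinite weights to the rules of Answer Set Programming.
Two finite ground programs are p-strongly equivalent if every common extension gives them the same stable models with the same probabilities.
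Wang, Shen, Zhang, and Zhang showed that this holds iff the programs have the same stable models under every extension and their weight degrees differ by a constant factor.
The hard part of their proof is an iterative construction that deals with infinite weights.
In this paper, we replace that construction by one explicit extension, which cancels the weights of a program and makes its distribution uniform.
The theorem then follows in a few lines, for arbitrary hard and soft rules.
As in the original proof, extensions may use new atoms, and the if direction needs the weights of a program and its extension to add up even when they share a rule.
We show that the latter convention cannot be dropped, and we give the exact characterization without it.
\end{abstract}

\section{Introduction}

\lpmln{} \cite{LW16} joins the stable model semantics of Answer Set Programming (ASP) \cite{GL88} with the weights of Markov Logic Networks \cite{RD06}.
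Each rule is either soft, with a real weight, or hard, with a symbolic weight $\alpha$.
A stable model may violate rules of both kinds.
Its weight degree is computed from the rules that it satisfies, and its probability is obtained by normalizing and letting $\alpha$ tend to infinity.

Strong equivalence asks when one program can replace another in every context.
For ASP, it was characterized by Lifschitz, Pearce, and Valverde \cite{LPV01}, and in terms of SE-models by Turner \cite{Tur01}.
For \lpmln{}, Wang, Shen, Zhang, and Zhang \cite{WSZZ19,WSZZ21} call two programs semi-strongly equivalent if the replacement preserves stable models, and p-strongly equivalent if it also preserves their probabilities.
Their main theorem \cite[Theorem 3.23]{WSZZ21} states that two finite ground programs are p-strongly equivalent iff they are semi-strongly equivalent and their weight degrees differ by a constant factor $\exp(c+k\alpha)$.

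The difficulty is the necessity of the weight condition.
A stable model that satisfies too few hard rules has probability zero, so its weight degree cannot be read from the distribution.
The proof in \cite[Section 3.3]{WSZZ21} takes two interpretations at a time, and adds ``flattening rules'' round after round until both have positive probability.
It has to track the new stable models created in each round, show that the process terminates, show that the first interpretation is not lost while the second is reached, and match the constants obtained from different extensions.
Lee and Luo \cite[Theorem 2]{LL19} state a parallel characterization for weighted propositional formulas.
They present the proportionality of weights as a rewriting of the definition, and their paper does not prove this step.
We know of no proof of necessity other than the one by flattening.

In this paper, we prove the theorem with a single extension that is written down directly.
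For each interpretation $I$ over the literals of the two programs, and each rule of the first program that $I$ satisfies, we add a constraint of the same weight that only $I$ violates.
Then every interpretation loses exactly what it gained, and the first program acquires the uniform distribution.
An equivalent program must acquire it too, which is the weight condition.
The argument needs one lemma and no induction, and it treats hard and soft rules alike.

Several ingredients come from earlier work.
Adding facts to make all interpretations stable, and singling out one interpretation by the body of a rule, are both part of the flattening construction \cite{WSZZ21}.
Using one weighted formula for each state is standard in Markov logic \cite{RD06}.
Rules of weight zero are known to act as choice rules \cite[Proposition 2]{LL19}, and counting violated rules instead of satisfied ones is the penalty formulation of \cite[Theorem 1]{LTW17}.
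Our contribution is to copy the weights of the program itself into the constraints, so that all interpretations are treated at once.

The proof is given in Section \ref{sec:main} and uses only the definitions.
Like the original proof, it counts twice a rule that occurs in both a program and its extension.
Section \ref{sec:shared} shows that the if direction is false without this convention, that the only-if direction is unaffected, and what the correct condition then is.
In Section \ref{sec:other}, the same construction is applied to two other notions of strong equivalence.

\section{Preliminaries}

In this section, we recall the language as it is used in \cite{WSZZ21}.

\subsection{Syntax}

We assume an infinite supply of atoms.
A \emph{literal} is an atom $a$ or its classical negation $\neg a$.
A \emph{rule} $r$ has the form
\begin{equation}
h(r) \leftarrow b^+(r), ~\dnot b^-(r).
\end{equation}
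where the disjunctive head $h(r)$, the positive body $b^+(r)$, and the negative body $b^-(r)$ are finite sets of literals.
We call $r$ a \emph{fact} if $b^+(r)=b^-(r)=\emptyset$, and a \emph{constraint} if $h(r)=\emptyset$.
A \emph{program} $P$ is a finite set of weighted rules $w:r$, where $w$ is a real number or the symbol $\alpha$.
We write $\lit(P)$ for the set of literals in $P$.

The extension of $P$ by a program $R$ is written $P \uplus R$.
It is the union of $P$ and $R$ in which a weighted rule belonging to both is kept twice, and the definitions below apply to it unchanged.

\subsection{Semantics}

An \emph{interpretation} is a set of literals that contains no pair $a,\neg a$.
For a finite set $U$ of literals, $\Int(U)$ denotes the set of interpretations contained in $U$.
An interpretation $I$ \emph{violates} $r$ if $b^+(r)\subseteq I$ and $I$ is disjoint from $h(r)\cup b^-(r)$.
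Otherwise, $I$ \emph{satisfies} $r$.
Let $P_I$ consist of the weighted rules of $P$ that $I$ satisfies, and let
\begin{equation}
P^I = \{\, h(r)\leftarrow b^+(r). \mid w:r\in P_I \text{ and } b^-(r)\cap I=\emptyset \,\}.
\end{equation}
By construction, $I$ satisfies $P^I$.
It is a \emph{stable model} of $P$, written $I\in \SM(P)$, if no proper subset of $I$ satisfies $P^I$.
If $U$ contains all head literals of $P$, then $I\cap U$ satisfies $P^I$ as well, so $\SM(P)\subseteq \Int(U)$.

The \emph{weight degrees} are
\begin{equation}
W(P)=\exp\Big(\sum_{w:r\in P} w\Big) \qquad\text{and}\qquad W(P,I)=W(P_I).
\end{equation}
Weight degrees and their quotients are \emph{weight expressions}, i.e.\ they have the form $\exp(c+k\alpha)$ with $c$ real and $k$ an integer.
Note that a weight expression which tends to $1$ as $\alpha\to\infty$ has $c=k=0$, and so equals $1$.
The \emph{probability degree} of $I\in \SM(P)$ is
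\begin{equation}
\label{eq:pr}
\Pr(P,I)=\lim_{\alpha\to\infty}\frac{W(P,I)}{\sum_{J\in \SM(P)}W(P,J)},
\end{equation}
and $\Pr(P,I)=0$ for any other interpretation.
Finally, for all $P$, $R$, and $I$, we have
\begin{equation}
\label{eq:product}
W(P\uplus R,I)=W(P,I)\cdot W(R,I).
\end{equation}
In \cite{WSZZ21}, extensions are written $P\cup R$, and Equation \eqref{eq:product} is used for every $R$, for example in the proof of Lemma 3.13 there.
The notation $\uplus$ makes this convention explicit.

\section{Probabilistic Strong Equivalence}

In this section, we firstly state the notions of equivalence and recall the role of SE-models.
Secondly, we prove the main theorem.
Finally, we discuss shared rules and two related notions.

\subsection{Concepts}

The first two definitions are those of \cite[Sections 3.1 and 3.2]{WSZZ21}.

\begin{defi}[semi-strong and p-strong equivalence]
\label{def:equiv}
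Programs $P$ and $Q$ are \emph{semi-strongly equivalent} if $\SM(P\uplus R)=\SM(Q\uplus R)$ for every program $R$.
They are \emph{p-strongly equivalent} if, in addition, $\Pr(P\uplus R,I)=\Pr(Q\uplus R,I)$ for every program $R$ and every $I\in \SM(P\uplus R)$.
\end{defi}

\begin{defi}[SE-model]
A pair $(X,Y)$ of interpretations with $X\subseteq Y$ is an \emph{SE-model} of $P$, written $(X,Y)\in \SE(P)$, if $X$ satisfies $P^Y$.
The weight degree of the pair is $W(P,(X,Y))=W(P,Y)$.
\end{defi}

\begin{defi}[proportional programs]
Programs $P$ and $Q$ are \emph{proportional} if the weight expression $W(P,Y)/W(Q,Y)$ is the same for all interpretations $Y$.
\end{defi}

\subsection{Characterizing Semi-Strong Equivalence}

The following lemma is \cite[Lemma 3.11]{WSZZ21}, and its proof is the argument of Turner \cite{Tur01}.
The main proof does not depend on it.
We include it so that the model-theoretic form of the theorem is also proved in full.

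\begin{lem}
\label{lem:semi}
Programs $P$ and $Q$ are semi-strongly equivalent iff $\SE(P)=\SE(Q)$.
\end{lem}

\begin{proof}
For the if direction, note that $\SE(P\uplus R)=\SE(P)\cap \SE(R)$, and that the SE-models of a program determine its stable models.

For the only-if direction, let $U=\lit(P)\cup \lit(Q)$.
Replacing $(X,Y)$ by $(X\cap U,Y\cap U)$ does not affect membership in $\SE(P)$ or $\SE(Q)$, and every pair $(Y,Y)$ lies in both sets.
So we may assume $X\subsetneq Y\subseteq U$.
Let
\[
R=\{\,0:l. \mid l\in X\,\}\cup\{\,0:l\leftarrow l'. \mid l,l'\in Y-X\,\}.
\]
The subsets of $Y$ that satisfy $R^Y$ are exactly $X$ and $Y$.
Hence $(X,Y)\in \SE(P)$ iff $Y\notin \SM(P\uplus R)$, and likewise for $Q$.
Since $\SM(P\uplus R)=\SM(Q\uplus R)$, the lemma follows.
\end{proof}

\subsection{Characterizing P-Strong Equivalence}
\label{sec:main}

To cancel a soft rule, one could add it again with the opposite weight.
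This is impossible for a hard rule, because $-\alpha$ is not a weight.
We therefore keep the weight, and add a constraint that is violated where the rule is satisfied.

\begin{defi}[cancelling program]
\label{def:cancel}
Let $P$ be a program and $U\supseteq \lit(P)$ a finite set of literals.
Give each weighted rule $\rho$ of $P$ its own atom $t_\rho$ not occurring in $U$.
The \emph{cancelling program} $R(P,U)$ consists of the rules
\begin{align}
0 &~:~ l. && \text{for each } l\in U, \label{eq:facts}\\
w &~:~ \leftarrow J, ~\dnot (U-J), ~\dnot t_\rho. && \text{for each } J\in \Int(U) \text{ and } \rho=(w:r)\in P_J. \label{eq:constraints}
\end{align}
\end{defi}

The atoms $t_\rho$ occur in no head.
They only ensure that different pairs $(J,\rho)$ give different constraints, and that these constraints are new.

\begin{lem}
\label{lem:cancel}
For $R=R(P,U)$, we have
\begin{enumerate}
\item $\SM(P\uplus R)=\Int(U)$; and
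\item $W(P\uplus R,I)=W(R)$ for every $I\in \Int(U)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1.}
All head literals of $P\uplus R$ are in $U$, so $\SM(P\uplus R)\subseteq \Int(U)$.
Conversely, for $I\in \Int(U)$, the program $(P\uplus R)^I$ contains the fact $l$ for each $l\in I$, so no proper subset of $I$ satisfies it.

\textbf{Part 2.}
An interpretation $I\subseteq U$ contains no $t_\rho$, so it violates the constraint \eqref{eq:constraints} iff $J=I$.
Thus, apart from facts of weight zero, the rules of $R$ violated by $I$ are one constraint of weight $w$ for each $w:r\in P_I$.
This gives $W(R,I)=W(R)/W(P,I)$, and Equation \eqref{eq:product} yields the claim.
\end{proof}

\begin{thm}[{\cite[Theorem 3.23]{WSZZ21}}]
\label{thm:main}
Programs $P$ and $Q$ are p-strongly equivalent, in the sense of Definition \ref{def:equiv}, iff they are semi-strongly equivalent and there are constants $c$ and $k$ such that
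\begin{equation}
\label{eq:pse}
W(P,(X,Y))=\exp(c+k\alpha)\cdot W(Q,(X,Y)) \quad\text{for all } (X,Y)\in \SE(P).
\end{equation}
\end{thm}

\begin{proof}
Every pair $(Y,Y)$ is an SE-model of $P$, so such constants exist iff $P$ and $Q$ are proportional.

For the if direction, let $R$ be any program.
Then $P\uplus R$ and $Q\uplus R$ have the same stable models, and by Equation \eqref{eq:product} their weight degrees differ by the factor $\exp(c+k\alpha)$.
This factor cancels in the fraction \eqref{eq:pr} before the limit is taken, so the probability degrees agree.

For the only-if direction, semi-strong equivalence holds by definition.
Let $U=\lit(P)\cup \lit(Q)$ and $R=R(P,U)$.
By Lemma \ref{lem:cancel}, every $I\in \Int(U)$ is a stable model of $P\uplus R$ with probability degree $1/|\Int(U)|$.
By assumption, the same is true of $Q\uplus R$.
Hence, for all $I,J\in \Int(U)$,
\[
\lim_{\alpha\to\infty}\frac{W(Q\uplus R,I)}{W(Q\uplus R,J)}
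=\frac{\Pr(Q\uplus R,I)}{\Pr(Q\uplus R,J)}=1.
\]
A weight expression with limit $1$ equals $1$, so $W(Q\uplus R,I)$ is constant on $\Int(U)$.
By Lemma \ref{lem:cancel}, so is $W(P\uplus R,I)$, and therefore so is
\begin{equation}
\label{eq:ratio}
\frac{W(P\uplus R,I)}{W(Q\uplus R,I)}=\frac{W(P,I)}{W(Q,I)}.
\end{equation}
An arbitrary interpretation $Y$ satisfies the same rules of $P$ and $Q$ as $Y\cap U$.
Thus $P$ and $Q$ are proportional.
\end{proof}

By Lemma \ref{lem:semi}, semi-strong equivalence can be replaced in Theorem \ref{thm:main} by $\SE(P)=\SE(Q)$, which gives the form stated in \cite[Theorem 1(i)]{WSZZ19}.

\begin{exa}
\label{ex:cancel}
Take the program $P=\{\alpha: a\vee b. ~~ 2:{}\leftarrow a,b.\}$ from \cite[Example 3.3]{WSZZ21}, and obtain $Q$ by adding the rule $1:{}\leftarrow \dnot a, \dnot b$.
Both programs have the stable models $\emptyset$, $\{a\}$, and $\{b\}$, with probability degrees $0$, $1/2$, and $1/2$.
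They fail to be proportional at $\emptyset$, but the hard rule hides this.
For $U=\{a,b\}$, the cancelling program $R=R(P,U)$ is
\begin{align*}
0 &: a. & 0 &: b.\\
\alpha &: {}\leftarrow a, \dnot b, \dnot t_1. & 2 &: {}\leftarrow a, \dnot b, \dnot t_2.\\
\alpha &: {}\leftarrow b, \dnot a, \dnot t_1. & 2 &: {}\leftarrow b, \dnot a, \dnot t_2.\\
\alpha &: {}\leftarrow a, b, \dnot t_1. & 2 &: {}\leftarrow \dnot a, \dnot b, \dnot t_2.
\end{align*}
Table \ref{tab:cancel} shows that $\Pr(P\uplus R,\emptyset)=1/4$, whereas $\Pr(Q\uplus R,\emptyset)=1/(1+3e)$.
\end{exa}

\begin{table}[ht]
\centering
\caption{Weight Degrees in Example \ref{ex:cancel}}
\label{tab:cancel}
\def\arraystretch{1.3}
\begin{tabular}{ccccc}
\hline
Interpretation $I$ & $\emptyset$ & $\{a\}$ & $\{b\}$ & $\{a,b\}$\\
\hline
$W(P,I)$ & $e^{2}$ & $e^{\alpha+2}$ & $e^{\alpha+2}$ & $e^{\alpha}$\\
$W(R,I)$ & $e^{3\alpha+4}$ & $e^{2\alpha+4}$ & $e^{2\alpha+4}$ & $e^{2\alpha+6}$\\
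$W(P\uplus R,I)$ & $e^{3\alpha+6}$ & $e^{3\alpha+6}$ & $e^{3\alpha+6}$ & $e^{3\alpha+6}$\\
$W(Q\uplus R,I)$ & $e^{3\alpha+6}$ & $e^{3\alpha+7}$ & $e^{3\alpha+7}$ & $e^{3\alpha+7}$\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion on Shared Rules}
\label{sec:shared}

Suppose that $\uplus$ is replaced by plain set union in Definition \ref{def:equiv}.
Repeated rules do not affect stable models, so semi-strong equivalence is unchanged.
The only-if direction of Theorem \ref{thm:main} also holds with the same proof, because the only rules that $R(P,U)$ can share with $P$ or $Q$ have weight zero.
The if direction, however, becomes false.

\begin{exa}
Let $P=\{2:a.\}$ and $Q=\{3:a. ~~ {-1}:a.\}$.
The programs have the same unweighted rules, so they are semi-strongly equivalent, and $W(P,Y)=W(Q,Y)$ for all $Y$.
But for $R=P$, we have $\Pr(P\cup R,\{a\})=e^2/(1+e^2)$ and $\Pr(Q\cup R,\{a\})=e^4/(1+e^4)$.
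\end{exa}

Under this reading, the correct condition concerns individual rules.

\begin{prop}
If extensions are formed by set union, then $P$ and $Q$ are p-strongly equivalent iff they are semi-strongly equivalent and, for each weighted rule $\rho$ that belongs to exactly one of them, $W(\{\rho\},Y)$ does not depend on $Y$.
\end{prop}

\begin{proof}
For the if direction, $P\cup R$ and $Q\cup R$ have the same stable models and differ only in rules of the stated kind.
So they are proportional, and the constant factor cancels in \eqref{eq:pr}.

For the only-if direction, semi-strong equivalence holds by definition, and by symmetry it suffices to consider $\rho\in P-Q$.
Since $\rho$ can be added to any extension, $P=P\cup\{\rho\}$ is p-strongly equivalent to $Q\cup\{\rho\}$ as well as to $Q$.
By the only-if direction of Theorem \ref{thm:main}, $P$ is proportional to both.
Hence $W(\{\rho\},Y)=W(Q\cup\{\rho\},Y)/W(Q,Y)$ does not depend on $Y$.
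\end{proof}

\subsection{Relating to Other Notions of Strong Equivalence}
\label{sec:other}

We return to extensions formed by $\uplus$, and recall two further notions.
The first is from \cite[Definition 3.25]{WSZZ21}, with weight expressions compared for large $\alpha$.
The second is the notion of Lee and Luo \cite[Definition 4]{LL19}, taken here for programs in rule form.

\begin{defi}
Programs $P$ and $Q$ are
\begin{itemize}
\item \emph{q-strongly equivalent} if they are semi-strongly equivalent and, for every program $R$ and all $I,J\in \SM(P\uplus R)$, we have $W(P\uplus R,I)\le W(P\uplus R,J)$ iff $W(Q\uplus R,I)\le W(Q\uplus R,J)$;
\item \emph{LL-strongly equivalent} if $\Pr(P\uplus R,I)=\Pr(Q\uplus R,I)$ for every program $R$ and every interpretation $I$.
\end{itemize}
\end{defi}

Both are identified with p-strong equivalence in \cite[Sections 3.4 and 3.5]{WSZZ21}.
The first identification again uses flattening rules.
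The second relies on the statement that LL-strong equivalence implies semi-strong equivalence \cite[Proposition 1]{LL19}.
Wang et al.\ point out that this statement needs more justification than it received, because stable models can have probability zero.
The cancelling program gives both identifications directly.

\begin{prop}
The q-strong, LL-strong, and p-strong equivalences coincide.
\end{prop}

\begin{proof}
If $P$ and $Q$ are p-strongly equivalent, then they are LL-strongly equivalent by definition.
They are also proportional by Theorem \ref{thm:main}, and hence q-strongly equivalent.
It remains to prove the two converses.

\textbf{Part 1.}
Let $P$ and $Q$ be q-strongly equivalent, $U=\lit(P)\cup \lit(Q)$, and $R=R(P,U)$.
By Lemma \ref{lem:cancel}, the members of $\Int(U)$ are stable models of $P\uplus R$ with equal weight degrees.
So they also have equal weight degrees in $Q\uplus R$.
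As in Equation \eqref{eq:ratio}, it follows that $P$ and $Q$ are proportional, and Theorem \ref{thm:main} applies.

\textbf{Part 2.}
Let $P$ and $Q$ be LL-strongly equivalent.
By symmetry, it suffices to show $\SM(P\uplus S)\subseteq \SM(Q\uplus S)$ for every program $S$.
We use the fact that adding constraints does not change stable models, as observed in \cite[Section 7]{WSZZ21}.
Indeed, if $I$ satisfies a constraint $r$ and $b^-(r)\cap I=\emptyset$, then $b^+(r)\not\subseteq I$, so every subset of $I$ satisfies ${}\leftarrow b^+(r)$.

Let $U=\lit(P\uplus S)$, and let $C$ be the set of constraints in $R(P\uplus S,U)$, where each copy of a repeated rule has its own atom $t_\rho$.
Then $C$ is disjoint from $S$, so $S\uplus C$ is a program.
The omitted facts \eqref{eq:facts} have weight zero, so by Lemma \ref{lem:cancel}(2) all stable models of $P\uplus S\uplus C$ have the same weight degree.
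Hence every $I\in \SM(P\uplus S)=\SM(P\uplus S\uplus C)$ satisfies
\[
\Pr(Q\uplus S\uplus C,I)=\Pr(P\uplus S\uplus C,I)>0.
\]
Therefore $I\in \SM(Q\uplus S\uplus C)=\SM(Q\uplus S)$.
\end{proof}

\section{Conclusion and Future Work}

In this paper, we have shown that the weights of a finite ground \lpmln{} program, including the infinite ones, can be cancelled by one explicit extension.
The characterization of p-strong equivalence due to Wang et al.\ follows by comparing two programs under this extension.
The extension has exponential size, but it appears only in the proof and not in the condition to be checked.

The construction relies on constraints.
It therefore does not apply to p-uniform equivalence, where only weighted facts may be added.
The characterization of that notion for programs with hard rules, left open in \cite{WSZZ21}, is not addressed here.

\end{document}
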